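# The Regret Rates of Influence Diagram Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence diagram bandits (Yu et al., 2020) describe a structured bandit problem by a Bayesian network with decision, latent, and observed nodes. The known regret bound is of order $\sqrt n\log n$ and requires two assumptions. We drop the assumptions and ask which regret rates a diagram can have. We prove that the minimax regret of every diagram is either zero or $n^\alpha(\log n)^\beta$ up to powers of $\log\log n$, where $\alpha,\beta\ge0$ are rational and $\alpha+\beta\le1$. Conversely, every such pair occurs, and powers of $\log\log n$ occur too. When the reward is observed, the possible pairs are exactly $(1/2,0)$ and those with $\alpha<1/2$. A single index policy attains both exponents in all diagrams.

## 1 Introduction

Combinatorial semi-bandits, cascading bandits, and rank-1 bandits were first studied one at a time. Yu et al. (2020) showed that each is an influence diagram with Bernoulli nodes. They bounded the regret of Thompson sampling in any diagram where the reward is monotone in the parameters, and where a parameter affects the reward only in proportion to how often it is observed.

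The framework contains many other diagrams, and little is known about their regret. A natural guess comes from finite partial monitoring, where the minimax regret is $0$ or of order $\sqrt n$, $n^{2/3}$, or $n$ (Bartók et al., 2014; Lattimore & Szepesvári, 2019). However, that classification relies on rewards and feedback being linear in the unknown distribution. In a diagram they are polynomial, and the guess fails in a small example (Section 2.2). It is then not even clear that the regret follows a power law.

This paper makes three contributions. First, we give a formula for the minimax regret of any diagram that is accurate up to a factor of $O(\log\log n)$, and a policy that attains it. Second, we show that the formula grows like $n^\alpha(\log n)^\beta$ for a rational point $(\alpha,\beta)$ in the triangle $\alpha,\beta\ge0$, $\alpha+\beta\le1$. Third, we construct a diagram for every such point. For instance, there are diagrams with minimax regret
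$$\Theta\big(\sqrt{\log n}\big),\qquad \Theta\big(n^{3/5}(\log n)^{1/7}\big),\qquad \Theta\big(n^{1/3}(\log\log n)^{2/3}\big).$$

## 2 Background

### 2.1 Influence Diagrams

An influence diagram is a directed acyclic graph with $K$ decision nodes, latent nodes $Z$, and observed nodes $X$. Latent and observed nodes are Bernoulli. An *action* assigns one of $L$ items to each decision node. If a decision node holds item $i$, then its only child is drawn from $\mathrm{Ber}(\mu_i)$. Every other node is drawn from a table that gives its mean for each value of its parents. The reward is a known function $r(X,Z)\in[0,1]$.

Two features of the examples of Yu et al. are part of our definition. The action set is a given subset $\mathcal A\subseteq[L]^K$, as when one node takes rows and another takes columns. Also, some means and table entries may be known, like the deterministic tables of the cascade model. The unknown ones form a vector $\theta\in[0,1]^d$.

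Let $\mathcal X$ be the set of values of $X$. We write $P(x\mid\theta,a)$ for the probability of observing $x$ under action $a$, and $r(a,\theta)$ for the expected reward. Both are polynomials in $\theta$.

### 2.2 Simple Example

Take two items. An action puts one of them on all $K$ decision nodes, whose children $Z_1,\dots,Z_K$ are latent. The reward is $Z_1$ and the only observation is $X=Z_1\cdots Z_K$.

Exploring and then committing gives sublinear regret. Now let one item have mean $n^{-1/K}$ and the other have mean $0$. With constant probability all $n$ observations are zero, whichever item is the good one. So the regret is $\Omega(n^{1-1/K})$. For $K\ge4$, this is none of the four rates of partial monitoring.

## 3 Influence Diagram Bandits

At time $t$, the agent chooses $a_t\in\mathcal A$ based on past actions and observations. The diagram is then sampled and the agent observes $x_t$. We say that the *reward is observed* if it is a function of $X$.

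The gap of action $a$ is $\Delta_a(\theta)=\max_b r(b,\theta)-r(a,\theta)$. The *minimax regret* is
$$R^*(n)=\inf_{\text{policies}}\ \sup_{\theta\in[0,1]^d}\ \mathbb E_\theta\sum_{t=1}^n\Delta_{a_t}(\theta),$$
where policies may be randomized and may depend on $n$. A diagram is *trivial* if one action is optimal for all $\theta$, in which case $R^*(n)=0$.

Let $A=|\mathcal A|$ and $m=|\mathcal X|$. The diagram is fixed while $n$ grows. The constants denoted by $C$, and those hidden in $O$, $\Theta$, $\lesssim$, and $\asymp$, may depend on the diagram.

## 4 Algorithm

The history is summarized by a *count table* $c\in[0,\infty)^{\mathcal A\times\mathcal X}$, where $c_{b,x}$ is the number of times that action $b$ produced $x$. Its row sums are $N_b=\sum_xc_{b,x}$. The expected counts under $\theta$ are $\bar c_{b,x}(\theta)=N_bP(x\mid\theta,b)$, and the evidence against $\theta$ is
$$D(c,\theta)=\sum_{b,x}c_{b,x}\log\frac{c_{b,x}}{\bar c_{b,x}(\theta)}\in[0,\infty].$$
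The index of action $a$ is the largest regret that it may have caused so far, discounted by this evidence:
$$U_a^\lambda(c)=\sup_\theta\ N_a\,\Delta_a(\theta)\,e^{-D(c,\theta)/\lambda}.$$

**Algorithm 1** `idBal`: regret balancing in an influence diagram.

1. Set $Q_n=2Am(1+\log_2n)$, $\lambda_n=4Am\log(1+Q_n)$, and $c=0$.
2. For $t=1,\dots,n$:
   - Take action $a_t\in\arg\min_aU_a^{\lambda_n}(c)$.
   - Observe $x_t$ and add one to $c_{a_t,x_t}$.

Note that $\lambda_n=O(\log\log n)$. We use `idBal` to determine rates and do not claim that it is computationally efficient.

## 5 Regret Bounds

The agent is in difficulty when all indices are large at once. We measure this by
$$\Psi(n)=\sup_{c:\ \sum_bN_b\le n}\ \min_a\ \sup_\theta\ N_a\,\Delta_a(\theta)\,e^{-D(c,\theta)},$$
where $c$ ranges over real tables and $n>0$ is real. Since $D$ is homogeneous in $c$,
$$\sup_{c:\ \sum_bN_b\le n}\ \min_aU^\lambda_a(c)=\lambda\Psi(n/\lambda),\qquad \Psi(n)\le\lambda\Psi(n/\lambda)\le\lambda\Psi(n)\quad(\lambda\ge1).\tag{1}$$

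**Theorem 1.** *For every diagram and every $n\ge1$,*
$$\frac{\Psi(n)}{eA^2}\ \le\ R^*(n)\ \le\ A+eA\,\lambda_n\Psi(n/\lambda_n).$$
*The upper bound holds for `idBal`.*

The proof is in Appendix A. The lower bound uses only $A$ parameter vectors. So, with one more factor of $A$, it also bounds the Bayes regret of every policy under the uniform prior on them.

Our main results are the following classification and its converse.

**Theorem 2.** *Every nontrivial diagram has rational exponents $\alpha,\beta\ge0$ with $\alpha+\beta\le1$ such that, for all large $n$,*
$$n^\alpha(\log n)^\beta(\log\log n)^{-C}\ \le\ R^*(n)\ \le\ n^\alpha(\log n)^\beta(\log\log n)^{C}.$$
*If the known probabilities and the reward values are rational, then $\alpha$ and $\beta$ are computable from the diagram.*

**Theorem 3.** *Let $\alpha,\beta,\gamma\ge0$ be rational with $\alpha+\beta+\gamma\le1$, and let $\gamma=0$ if $\alpha=0$. Then some diagram has*
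$$R^*(n)=\Theta\big(n^\alpha(\log n)^\beta(\log\log n)^\gamma\big).$$
*If $\alpha<1/2$, then the diagram can be chosen so that its reward is observed.*

The proofs are in Appendices B and C. Together, the theorems show that the pairs $(\alpha,\beta)$ are exactly the rational points of the triangle. The case $\gamma>0$ shows that Theorem 2 would be false without powers of $\log\log n$.

When the reward is observed, treating actions as separate arms gives $R^*(n)=O(\sqrt n)$ (Audibert & Bubeck, 2009), and the two-armed bandit attains this rate. So the pairs for observed rewards are exactly $(1/2,0)$ and the rational points of the triangle with $\alpha<1/2$.

We end this section by explaining why the familiar examples all share one rate.

**Proposition 4.** *Suppose that a diagram is nontrivial and no action repeats an item with an unknown mean. Then $R^*(n)=\Omega(\sqrt n)$. If the reward is also observed, then $R^*(n)=\Theta(\sqrt n)$.*

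The proof is in Appendix D. The proposition covers semi-bandits, the cascade model, and the position-based model with distinct items, as well as rank-1 bandits. The bound of Yu et al. has the advantage that it does not depend on $A$. Our results concern the dependence on $n$, in every diagram.

## 6 Related Work

The closest results classify partial monitoring games. Finite games have four rates (Bartók et al., 2014; Lattimore & Szepesvári, 2019), and so do linear games with finitely many actions (Kirschner et al., 2020). For adversarial games with infinitely many outcomes, Lattimore (2022) characterized the regret up to subpolynomial factors and showed that every exponent in $[1/2,1]$ occurs. Influence diagrams behave differently from both classes. They have exponents below $1/2$ and no irrational exponents. We also determine the power of the logarithm.

The decision-estimation coefficient gives upper and lower bounds for general model classes (Foster et al., 2021; Foster, Golowich & Han, 2023). It has also been studied for the risk of a final decision under hidden rewards (Foster, Foster, Golowich & Rakhlin, 2023). Like that coefficient, $\Psi$ uses a reference model that may lie outside the class. Those bounds handle large action sets, but they are separated by at least logarithmic factors and so do not determine $\beta$.

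Graves & Lai (1997) and Combes et al. (2017) studied the regret at a fixed parameter, and Lattimore & Munos (2014) gave conditions under which it is bounded. Our rates come from parameters that change with $n$.

Several of our ideas have precedents. The index combines regret balancing (Abbasi-Yadkori et al., 2020) with an empirical divergence, as used by Honda & Takemura (2015). Rational exponents in latent variable models are familiar from singular learning theory (Watanabe, 2009). Lemma 5 is a bounded-distance form of the known polyhedral structure of logarithmic limit sets (Alessandrini, 2013). The sources of $\log n$ and $\log\log n$ in Section 7 go back to Lai & Robbins (1985) and Farrell (1964), respectively.

## 7 Diagrams with Prescribed Regret

This section describes the diagrams of Theorem 3. The agent has four ways to limit its regret, whose costs scale as $n$, $1$, $\log n$, and $\log\log n$. The parameters set the four prices, subject to a fixed weighted geometric mean. The agent takes the cheapest way, and the worst parameters make all four equally costly.

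For $\alpha=1$, take two actions with mean rewards $\sigma$ and $1-\sigma$ and no feedback. From now on, let $\alpha<1$.

### 7.1 Prices and Actions

Let
$$(w_1,w_2,w_3)=(1-\alpha-\beta-\gamma,\ \beta,\ \gamma),\qquad(\Lambda_1,\Lambda_2,\Lambda_3)=(1,\ \log n,\ \log\log n).$$
We discard every index $j$ with $w_j=0$, together with its actions. Fix a rational $\kappa>1$, with $\kappa<2-2\alpha$ if $\alpha<1/2$. The unknown parameters are $\sigma,\omega,\nu$, and the $u_j$. Define
$$p_j=u_j^M,\qquad\delta=\prod_ju_j^{Mw_j/(1-\alpha+\kappa\alpha)},\qquad g=\delta^\kappa,$$
where the positive integer $M$ makes all exponents of the $u_j$ integers. Then
$$g\le\delta\le\min_j u_j,\qquad g^\alpha\delta^{1-\alpha}=\prod_jp_j^{w_j}.\tag{2}$$

We call a parameter vector *pure* if $\sigma,\omega\in\{0,1\}$. At pure parameters, the actions behave as follows.

| Action | Loss | Sample shown |
|---|---|---|
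| guess 0 | $g\sigma$ | none |
| guess 1 | $g(1-\sigma)$ | none |
| buy ($j=1$) | $\delta$ | $\sigma$, with probability $p_1$ |
| test ($j=2$) | $\delta(1-\omega)$ | $\mathrm{Ber}(\omega/2)$, with probability $p_2$ |
| bet ($j=2$) | $\delta\omega$ | none |
| probe ($j=3$) | $\delta\sigma\nu^2$ | $\mathrm{Ber}((1+\sigma\nu)/2)$, with probability $p_3$ |

The agent sees whether a sample arrived. In every round it also sees an independent $\mathrm{Ber}(u_j)$ coin for each $j$.

### 7.2 Other Parameters

A diagram must allow all $\sigma,\omega\in[0,1]$, and these values should not make the problem harder. In each round we draw latent coins $S,S'\sim\mathrm{Ber}(\sigma)$ and $W,W'\sim\mathrm{Ber}(\omega)$. The samples in the table use $S$ and $W$ in place of $\sigma$ and $\omega$. If $S\ne S'$ or $W\ne W'$, then the agent sees a *flag* and two fresh $\mathrm{Ber}(\sigma)$ coins.

The losses of guess 0 and guess 1 are $g(1+(2\sigma-1)^3)/2$ and $g(1-(2\sigma-1)^3)/2$. Every other action has its loss from the table plus $4\sigma(1-\sigma)$. Nothing changes at pure parameters.

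Since $(1-z^3)/2\le1-z^2$ for $z=|2\sigma-1|$, the better guess is always an optimal action. The other guess has gap $g|2\sigma-1|^3$.

### 7.3 The Diagram

Each unknown parameter is the mean of an item. Every action puts this item on the same fixed set of decision nodes, whose latent children supply independent coins. Three more decision nodes take items with known means $0$ and $1$, and encode the name of the action. All observations above are produced from these nodes by known tables.

Each loss is a polynomial, so it is the expectation of a bounded function of coins that are not used elsewhere. A known table therefore yields a reward node with mean $1/2-c_0\cdot\text{loss}$, for a small constant $c_0>0$. We ignore the factor $c_0$ in the regret. The reward node is latent if $\alpha\ge1/2$, and may be latent or observed if $\alpha<1/2$.

## 8 Conclusions

We determined which regret rates influence diagram bandits can have, up to powers of $\log\log n$. The rates correspond to the rational points of a triangle, and the exponents of a given diagram can be computed. We also showed that powers of $\log\log n$ do occur. A classification up to constant factors remains open. So does the question of which rates above $\sqrt n$ occur when no item is repeated.

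## A Proof of Theorem 1

Let $\mathrm{kl}$ be the Bernoulli KL divergence, and let $\phi(q,p)=q\log(q/p)-q+p\ge0$. We use two elementary facts:
$$\mathrm{kl}(q,p)\ge\phi(q,p),\qquad D(c,\theta)=\sum_{b,x}\phi\big(c_{b,x},\bar c_{b,x}(\theta)\big).\tag{3}$$
We view the observations of each action as an i.i.d. sequence drawn in advance.

**Lower bound.** We may assume that $\Psi(n)>0$, so $A\ge2$. Fix $0<\psi<\Psi(n)$. Choose a table $c$ of total at most $n$ and parameters $\theta_a$ such that
$$N_a\Delta_a(\theta_a)e^{-D(c,\theta_a)}\ge\psi\quad\text{for all }a.$$

Give action $b$ the quota $k_b=\lfloor N_b/A\rfloor$. Fix a policy, and let $E_a$ be the event that $a$ is the first action to be chosen more often than its quota. Since $\sum_bk_b<n$, one of these events occurs. Which one occurs depends only on the randomness of the policy and the first $k_b$ observations of each action $b$.

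Suppose that the observations of each $b$ have distribution $c_{b,\cdot}/N_b$. Then some $E_a$ has probability $q\ge1/A$. Let $p$ be its probability under $\theta_a$. By (3) and data processing,
$$q\log\frac q{ep}\le\mathrm{kl}(q,p)\le\frac{D(c,\theta_a)}A.$$
Hence $p\ge e^{-D(c,\theta_a)}/(eA)$. On $E_a$, action $a$ is played at least $N_a/A$ times. So the regret under $\theta_a$ is at least $\psi/(eA^2)$.

**Upper bound.** Let $\hat p_k$ be the mean of $k$ independent $\mathrm{Ber}(p)$ variables. The maximal form of Chernoff's bound states that $\Pr(\exists k\ge k_0:\mathrm{kl}(\hat p_k,p)>\varepsilon)\le2e^{-k_0\varepsilon}$. Applying it to each block $2^j\le k<2^{j+1}$ gives
$$\Pr\Big(\max_{k\le n}k\,\mathrm{kl}(\hat p_k,p)>z\Big)\le2(1+\log_2n)e^{-z/2}.\tag{4}$$

Let $J$ be the largest value of $D(c,\theta)$ during the run, at the true $\theta$. By (3), (4), and a union bound over the $Am$ cells, $\Pr(J>Amz)\le Q_ne^{-z/2}$. Integration gives $\mathbb Ee^{J/(4Am)}\le1+Q_n$. Jensen's inequality then gives $\mathbb Ee^{J/\lambda_n}\le e$.

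Consider the last time that `idBal` plays $a$. Its index is then the smallest one, so it is at most $\lambda_n\Psi(n/\lambda_n)$ by (1). The earlier plays of $a$ therefore caused regret at most $\lambda_n\Psi(n/\lambda_n)e^{J/\lambda_n}$, and the last play adds at most one. Now sum over $a$ and take expectations. **q.e.d.**

## B Proof of Theorem 2

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. We use two classical results.

- **Tarski–Seidenberg** (Bochnak et al., 1998). A set defined by a first-order formula in polynomial inequalities is semialgebraic. For rational coefficients, a quantifier-free description is computable.
- **Hoffman's bound** (Hoffman, 1952). For each matrix $B$ there is a constant $C$ such that the distance from any $y$ to any nonempty polyhedron $\{y':By'\le b\}$ is at most $C\|(By-b)_+\|$.

All norms are maximum norms. Logarithms and exponentials of vectors are taken coordinatewise.

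### B.1 Semialgebraic Sets on a Logarithmic Scale

**Lemma 5.** *If $\mathcal S\subseteq(0,\infty)^k$ is nonempty and semialgebraic, then $\log\mathcal S$ is at finite Hausdorff distance from a finite union $T$ of closed rational polyhedral cones.*

*Proof.* Let $f(y)$ be the distance from $y$ to $\log\mathcal S$. This function is 1-Lipschitz, and
$$F(x)=e^{f(\log x)}=\inf_{x'\in\mathcal S}\max_i\max\{x_i/x_i',\,x_i'/x_i\}$$
is semialgebraic. Its graph has empty interior, so it satisfies a nonzero polynomial equation $\sum_jp_j(x)F(x)^j=0$.

Consider the hyperplanes $\langle\mathbf e-\mathbf e',y\rangle=0$, where $\mathbf e\ne\mathbf e'$ are exponent vectors that appear in the $p_j$. If $y$ is farther than a large constant from all of them, then each nonzero $p_j(e^y)$ is within a factor of two of its largest monomial. In a vanishing sum, the two largest terms have comparable sizes. Thus, for some $\mathbf e,\mathbf e'$ and $j\ne j'$,
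$$f(y)=\frac{\langle\mathbf e-\mathbf e',y\rangle}{j'-j}+O(1).$$

Only finitely many rational linear forms arise here. Add the hyperplanes on which two distinct forms agree, and let $Q$ be a closed chamber of the resulting arrangement. The points of $Q$ that are farther than a large constant from all hyperplanes form a convex set, on which distinct forms are far apart. By continuity, a single form $f_Q$ approximates $f$ on this set. Adding a fixed interior vector moves any point of $Q$ into this set. So $f=f_Q+O(1)$ on all of $Q$.

Let $T=\bigcup_Q\{y\in Q:f_Q(y)=0\}$. Then $f$ is bounded on $T$. Conversely, $f_Q$ is bounded on $Q\cap\log\mathcal S$, so Hoffman's bound puts this set within bounded distance of $T$. ∎

If $\mathcal S$ has a rational description, then $T$ is computable. Quantifier elimination gives the $p_j$. To identify $f_Q$, take an integer $y$ in the interior of $Q$, and decide for each candidate form whether $F(t^{y_1},\dots,t^{y_k})\asymp t^{f_Q(y)}$ as $t\to\infty$. This is a first-order sentence.

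A linear inequality that holds on $\log\mathcal S$ up to an additive constant holds exactly on $T$, because $T$ is closed under scaling. We index the coordinates of $y$ by the names of the original coordinates.

**Lemma 6.** *Let $\mathcal S$ and $T$ be as in Lemma 5. Suppose that the coordinates of $\mathcal S$ include a scalar $n\ge1$, a scalar $z$, and a vector $h\ge1$. Suppose also that*

*(i) $z\le C(n\|h\|)^C$ on $\mathcal S$;*

*(ii) $\mathcal S$ has points with arbitrarily large $n$, with $z\ge1/C$, and with $\|h\|\le C$.*

*Then $\alpha=\max\{y_z:y\in T,\ y_n=1,\ y_h=0\}$ exists and is a nonnegative rational. Moreover:*

*(a) $y_z\le\alpha y_n+C\|y_h\|$ on $T$, and so $z\lesssim n^\alpha\|h\|^C$ on $\mathcal S$;*

*(b) for each $t\ge1$, some point of $\mathcal S$ has $n\asymp t$, $z\asymp t^\alpha$, and $\|h\|\asymp1$.*

*Proof.* By (ii) and Hoffman's bound, $T$ has points with $y_h=0$, $y_z\ge-C$, and arbitrarily large $y_n$. So at least one of the finitely many rational linear programs that define $\alpha$ is feasible, and $\alpha\ge0$. By (i), they are bounded. Hence $\alpha$ is attained and rational.

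If $y\in T$ and $y_h=0$, then $y_z\le\alpha y_n$. This follows by scaling if $y_n>0$, and from (i) if $y_n=0$. By Hoffman's bound, any $y\in T$ is within $C\|y_h\|$ of such a point, which proves (a). For (b), multiply a maximizer by $\log t$ and take a nearby point of $\log\mathcal S$. ∎

### B.2 Separating the Logarithms in $\Psi$

Assume that the diagram is nontrivial. Then each action is suboptimal at some interior $\theta$. All interior $\theta$ give $P(\cdot\mid\theta,b)$ the same support. Taking $c_{b,x}=P(x\mid\theta^\circ,b)/A$ for an interior $\theta^\circ$ shows that $\Psi(1)>0$.

For $c\ge0$ and $\bar c>0$,
$$\phi(c,\bar c)\asymp(\sqrt c-\sqrt{\bar c})^2\big(1+\log_+(c/\bar c)\big).\tag{5}$$
Indeed, the ratio of the two sides is a positive continuous function of $c/\bar c$, with limits $1$, $2$, and $1$ at $0$, $1$, and $\infty$.

Let $i=(a,b,x)$ range over $\mathcal A\times\mathcal A\times\mathcal X$. We define a set $\mathcal S$ of points $(n,z,(h_i),(\rho_i),(s_a))$, where $z>0$ and all other coordinates are at least one. A point belongs to $\mathcal S$ if there are a table $c$ of total at most $n$ and parameters $\theta_a$ such that, for all $i=(a,b,x)$,
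$$N_a\Delta_a(\theta_a)\ge zs_a,\qquad\Big(\sqrt{c_{b,x}}-\sqrt{\bar c_{b,x}(\theta_a)}\Big)^2\le h_i,\qquad c_{b,x}\le\max\{1,\rho_i\bar c_{b,x}(\theta_a)\}.$$
By Tarski–Seidenberg, $\mathcal S$ is semialgebraic. We call a point of $\mathcal S$ *$\lambda$-admissible* if
$$h_i(1+\log\rho_i)\le\lambda(1+\log s_a)\quad\text{for all }i=(a,b,x).$$

**Lemma 7.** *(a) Every $\lambda$-admissible point with $\lambda\ge1$ satisfies $z\lesssim\lambda\Psi(n)$. (b) For each $n\ge1$, there is a $C$-admissible point with this $n$ and with $z=\Psi(n)/2$.*

*Proof.* (a) If $z\le m$, then the claim follows from $\Psi(n)\ge\Psi(1)>0$. Otherwise every row sum exceeds $m$, so the largest entry of each row exceeds one. In each row, move all entries that are at most one onto a largest entry, and call the new table $c'$. Row sums and expected counts do not change.

An emptied cell has $\phi=\bar c\le(1+\sqrt{h_i})^2\le4h_i$. Any other cell has $c'\le(1+m)\rho_i\bar c$ and $(\sqrt{c'}-\sqrt{\bar c})^2\le2h_i+2m$. By (3), (5), and admissibility,
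$$D(c',\theta_a)\le C\lambda(1+\log s_a).$$
Hence $U_a^{C\lambda}(c')\ge z/e$ for all $a$, and (1) gives the claim.

(b) Choose $c$ and $\theta_a$ with $N_a\Delta_a(\theta_a)e^{-D(c,\theta_a)}\ge\Psi(n)/2$. Set $s_a=e^{D(c,\theta_a)}$, and in each cell set $h_i=1+(\sqrt c-\sqrt{\bar c})^2$. If $c\le\max\{1,4\bar c\}$, set $\rho_i=4$. Otherwise set $\rho_i=c/\bar c$, which is finite, and note that $(\sqrt c-\sqrt{\bar c})^2\ge1/4$. In both cases, (5) gives
$$h_i(1+\log\rho_i)\lesssim1+\phi(c,\bar c)\le1+\log s_a.\qquad∎$$

### B.3 The Exponent $\alpha$

Lemma 6 applies to $\mathcal S$. Condition (i) holds because $zs_a\le n$. Condition (ii) holds because $\mathcal S$ is nonempty and closed under increasing $n$. This gives a rational $\alpha\in[0,1]$. We claim that, for large $n$,
$$n^\alpha\lesssim\Psi(n)\lesssim n^\alpha(\log n)^{1-\alpha}.\tag{6}$$

For the lower bound, take the point of Lemma 6(b) with $t=n$. In its table, every cell with $c>4\bar c$ has $c\le4h_i=O(1)$. Dividing the table by a large constant shows that
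$$(n,\ z=n^\alpha/C,\ h=1,\ \rho=4,\ s=1)\in\mathcal S.\tag{7}$$
This point is $3$-admissible, so Lemma 7(a) applies.

For the upper bound, take the point of Lemma 7(b). It has $s_a\le n/z\lesssim n$, so admissibility gives $\|h\|\le H$ for $H=C\log n$. Dividing its table by $H$ shows that $(n/H,z/H,1,\rho,s)\in\mathcal S$. Lemma 6(a) then gives $z/H\lesssim(n/H)^\alpha$.

### B.4 The Exponent $\beta$

Admissibility compares the numbers $h_i$ with logarithms of other coordinates, so it is not a semialgebraic condition. To handle it, we split a point of $T$ into two parts. A large part $u$ carries those logarithms, and a part $v$ carries $h$ and the gain over $n^\alpha$.

Let $T_1,\dots,T_r$ be the cones of $T$, and let
$$F_j=\{y\in T_j:\ y_h=0,\ y_z=\alpha y_n\}.$$
On $T$, all coordinates except $y_z$ are nonnegative, and $y_{s_a}+y_z\le y_n$.

Let $\mathcal S'$ be the set of triples $(\ell,\zeta,\lambda)$ with $\ell,\lambda\ge1$ for which some $j$, $u\in F_j$, and $v\in T_j$ satisfy
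$$u_n=\ell,\qquad\zeta=e^{v_z-\alpha v_n},\qquad e^{v_{h_i}}(1+u_{\rho_i})\le\lambda(1+u_{s_a})\ \text{ for all }i=(a,b,x).\tag{8}$$
Since $T_j$ and $\alpha$ are rational, these conditions are semialgebraic in $u$ and $e^v$. So $\mathcal S'$ is semialgebraic.

**From $\mathcal S$ to $\mathcal S'$.** Take a $C$-admissible point of $\mathcal S$, with logarithm $y$ and with $\ell=\log n$ large. Suppose that $\|y_h\|$ and $|y_z-\alpha y_n|$ are at most $\xi$, where $1\le\xi=O(\log\ell)$. We claim that
$$(\ell,\zeta,\lambda)\in\mathcal S'\quad\text{for some }\zeta\asymp z/n^\alpha\text{ and }\lambda=O(\xi^2).\tag{9}$$

To see this, choose $v\in T_j$ within $O(1)$ of $y$. By Hoffman's bound, some point of $F_j$ is within $O(\xi)$ of $y$. Rescale that point by a factor in $[1/2,2]$ to obtain $u$ with $u_n=\ell$. Then
$$1+u_{\rho_i}\lesssim\xi(1+y_{\rho_i}),\qquad1+y_{s_a}\lesssim\xi(1+u_{s_a}),$$
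and admissibility gives (8) with $\lambda=O(\xi^2)$.

**Definition of $\beta$.** We apply Lemma 6 to $\mathcal S'$, with $(\ell,\zeta,\lambda)$ in the roles of $(n,z,h)$. Condition (ii) follows from (9) for the points (7), where $\xi=O(1)$. For condition (i), note that $u_{s_a}\le\ell$, so $e^{\|v_h\|}\le\lambda(1+\ell)$. Also, $\zeta\le e^{C\|v_h\|}$ by Lemma 6(a) for $\mathcal S$. Let $\beta\ge0$ be the resulting rational exponent.

**Upper bound.** By (6) and its proof, the point of Lemma 7(b) satisfies the hypothesis of (9) with $\xi=O(\log\ell)$. Lemma 6(a) for $\mathcal S'$ gives
$$\Psi(n)\lesssim n^\alpha\ell^\beta(\log\ell)^C.$$

**Lower bound.** Let $\ell=\log n$ be large. By Lemma 6(b), $\mathcal S'$ contains a point $(\ell',\zeta,\lambda)$ with $\ell'\asymp\ell$, $\zeta\asymp\ell^\beta$, and $\lambda\asymp1$. Let $u$ and $v$ be as in (8).

Both $v_h$ and $v_z-\alpha v_n$ are $O(\log\ell)$. Apply Hoffman's bound to the origin and the set of points of $T_j$ with these same values. It shows that we may take $\|v\|=O(\log\ell)$.

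Let $y=\eta u+v$, where $\eta=(\ell-v_n)/\ell'\asymp1$. Then $y\in T_j$ and
$$y_n=\ell,\quad y_z=\alpha\ell+\log\zeta,\quad y_h=v_h,\quad y_{s_a}\ge\eta u_{s_a},\quad y_{\rho_i}\le\eta u_{\rho_i}+O(\log\ell).$$
Take a point of $\mathcal S$ whose logarithm is within $O(1)$ of $y$. By (8), it is $O(\log\ell)$-admissible. Its first coordinate is of order $n$, and it has $z\asymp n^\alpha\ell^\beta$. By (1), changing $n$ by a constant factor changes $\Psi$ by at most a constant factor. So Lemma 7(a) gives
$$\Psi(n)\gtrsim n^\alpha\ell^\beta/\log\ell.$$

Comparing this with (6) gives $\beta\le1-\alpha$. Theorem 1 and (1) transfer both bounds to $R^*(n)$. Finally, $\alpha$ and $\beta$ are values of linear programs over cones that are computable from rational data. **q.e.d.**

## C Proof of Theorem 3

We use the diagram of Section 7. Let $B=n^\alpha\prod_j\Lambda_j^{w_j}$ be the target rate. Define the costs $b_0=ng$ and $b_j=\Lambda_j\delta/p_j$. By (2), whenever all $u_j$ are positive,
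$$b_0^\alpha\prod_{j\ge1}b_j^{w_j}=B.\tag{10}$$
At pure parameters, one guess has zero loss, so the regret equals the expected total loss.

### C.1 Upper Bound at Pure Parameters

The policy first plays guess 0 until each visible $u_j$-coin has shown $k_0$ ones, where $k_0$ is a large constant. If some $u_j=0$, then $g=0$ and there is no loss. Otherwise this phase costs at most $g\sum_jk_0/u_j=O(1)$.

Let $\tau_j$ be the time of the $k_0$th one, and let $\hat u_j=1/\tau_j$. Let $\hat b_j$ be the costs evaluated at $\hat u$, and let $V=\max_{j\ge0}b_j/\hat b_j$. The variables $u_j\tau_j$ are independent, have uniformly bounded positive moments, and satisfy $\Pr(u_j\tau_j\le y)\le y^{k_0}$. Each $b_j/\hat b_j$ is a product of fixed integer powers of these variables. So $\mathbb EV=O(1)$ when $k_0$ is large enough.

If $\hat b_0\le B$, the policy keeps guessing and loses at most $VB$. Otherwise let $x=\hat b_0/B>1$. By (10), some $j\ge1$ has $\hat b_j\le Bx^{-\alpha/(1-\alpha)}$. The policy picks such a $j$ and continues as follows.

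- **$j=1$.** Buy until $\sigma$ is shown, and then guess it. The expected loss is at most $\delta/p_1=b_1$.

- **$j=2$.** Test until $\lceil\log_2n\rceil$ samples arrive. If all are zero, bet from then on, and otherwise keep testing. The expected loss is $O(b_2)$ if $\omega=0$, and at most one if $\omega=1$.

- **$j=3$.** Probe, and record the samples as $\pm1$. Switch to guess 1 once the sum of the first $k$ samples exceeds $\sqrt{kz}$, where $z=4\log(2x(1+\log_2n))$.

  If $\sigma=0$, then by (4) and Pinsker's inequality, the switch has probability at most $1/x$. The expected loss is at most $b_0/x\le VB$.

  If $\sigma=1$ and $\nu=0$, there is no loss. If $\sigma=1$ and $\nu>0$, then by Hoeffding's inequality, more than $k\ge4z/\nu^2$ samples are needed with probability at most $e^{-k\nu^2/8}$. So $O(z/\nu^2)$ samples are used in expectation, each at expected cost $\delta\nu^2/p_3$. The expected loss is $O(b_3(1+\log x))$. This is $O(VB)$, because $\alpha>0$ whenever the probe is present.

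In each case, the expected loss given $\hat u$ is $O(VB+1)$. So the regret is $O(B)$.

### C.2 Upper Bound at All Parameters

Run the above policy until the first flag. After it, guess the majority of the $\sigma$-coins shown with flags so far. Let $\bar\sigma,\bar\omega\in\{0,1\}$ be nearest to $\sigma,\omega$. Let $\tau$ be the probability of a flag in one round. Then
$$\tau\ge2\sigma(1-\sigma)\ge|\sigma-\bar\sigma|,\qquad\tau\ge|\omega-\bar\omega|.$$
We may assume that $\tau>0$, since otherwise the parameters are pure.

Couple the run with a run at the pure parameters $(\bar\sigma,\bar\omega)$. The actions agree up to and including the first round in which $(S,S',W,W')\ne(\bar\sigma,\bar\sigma,\bar\omega,\bar\omega)$. This takes at most $1/\tau$ rounds in expectation. Each gap exceeds its pure value by at most $O(\tau)$. So these rounds cost $O(B)+O(1)$.

The last of these rounds has no flag with probability at most $2\tau^2/\tau$. In that case, we wait $1/\tau$ more rounds for a flag in expectation. This contributes $O(1)$.

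After $k\ge1$ flags, the majority is wrong or tied with probability at most $(4\sigma(1-\sigma))^k$. There is no further regret if $\sigma\in\{0,1/2,1\}$. Otherwise the remaining regret is at most
$$\frac{|2\sigma-1|^3}{2\sigma(1-\sigma)}\sum_{k\ge1}\big(4\sigma(1-\sigma)\big)^k=2|2\sigma-1|\le2.$$
Thus $R^*(n)=O(B)$.

### C.3 Lower Bound

For large $n$, choose $u$ such that
$$g=B/n,\qquad\delta=g^{1/\kappa},\qquad p_j=\Lambda_j\delta/B.$$
These values are consistent with (2) and lie in $(0,1)$. Suppose that a policy has regret at most $\varepsilon B$ at all pure parameters with this $u$. We derive a contradiction for a small constant $\varepsilon$ and large $n$.

**Removing the rewards.** If the reward is observed, let $\tilde P$ be the law of a run in which the rewards shown to the policy are replaced by fair coins. All losses are at most $\delta$. By the chain rule and Pinsker's inequality, $\tilde P$ is within $O(\delta\sqrt n)$ of the true law $P$ in total variation. This is polynomially small, because $\kappa<2-2\alpha$. If the reward is latent, let $\tilde P=P$. Fix $c_1>0$ such that this distance and $g/\delta$ are both at most $n^{-c_1}$ for large $n$.

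**The policy must guess.** Let $P_\nu$ be the law under $\sigma=1$, $\omega=0$, and a value $\nu$ with $\nu^2\ge n^{-c_1}$. We make three observations about $P_\nu$.

1. Every action except guess 1 and bet has loss at least $g$. These actions are played at most $\varepsilon n$ times in expectation.
2. Buying shows $\sigma$ with probability at most $p_1\varepsilon B/\delta=\varepsilon$.
3. The policy bets $n/4$ or more times with probability at most $\varepsilon/c_1+o(1)$.

To prove the third, note that the expected number of test samples is at most $p_2\varepsilon B/\delta=\varepsilon\log n$. So more than $c_1\log n$ samples arrive with probability at most $\varepsilon/c_1$. Under $\tilde P$, changing $\omega$ to one multiplies the probability of a history with $k$ test samples, all zero, by $2^{-k}$. When $\omega=1$, the regret bound allows $n/4$ bets with probability at most $4\varepsilon g/\delta$. Hence, under $P_\nu$, the probability of $n/4$ bets with at most $c_1\log n$ samples is $O(2^{c_1\log n}n^{-c_1})=o(1)$.

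Let $G$ be the event that guess 1 is played at least $n/2$ times and buying never shows $\sigma$. Let $P_0$ be the law under $\sigma=\omega=0$, where guess 1 has loss $g$. We have shown that
$$\tilde P_\nu(G)\ge1-C\varepsilon-o(1),\qquad\tilde P_0(G)\le2\varepsilon+o(1),\tag{11}$$
uniformly in $\nu$. If $\gamma=0$, there is no probe, so $\tilde P_\nu(G)=\tilde P_0(G)$. This contradicts (11).

**Probing cannot succeed at all scales.** Let $\gamma>0$, and let $H$ be the number of probe samples. The likelihood ratio of $k$ probe samples has second moment $(1+\nu^2)^k$ under $\tilde P_0$. By the Cauchy–Schwarz inequality, every event $E\subseteq G\cap\{H\le k\}$ determined by the history satisfies
$$\tilde P_\nu(E)^2\le e^{k\nu^2}\tilde P_0(E).\tag{12}$$

By (11) and (12), $\tilde P_\nu(G\cap\{H\le\nu^{-2}\})\le\sqrt{2e\varepsilon}+o(1)$. The regret bound also gives
$$\mathbb E_\nu H\le\frac{p_3\,\varepsilon B}{\delta\nu^2}=\frac{\varepsilon\Lambda_3}{\nu^2}.$$
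So, for small $\varepsilon$, the event
$$E_\nu=G\cap\{\nu^{-2}<H\le\Lambda_3\nu^{-2}/2\}$$
has $\tilde P_\nu(E_\nu)\ge1/2$. By (12),
$$\tilde P_0(E_\nu)\ge\tfrac14e^{-\Lambda_3/2}=\tfrac14(\log n)^{-1/2}.$$

Now take $\nu^{-2}=\Lambda_3^i$ for all integers $0\le i\le c_1\log n/\log\Lambda_3$. The events $E_\nu$ are disjoint, yet their total probability under $\tilde P_0$ tends to infinity. This contradiction proves $R^*(n)=\Omega(B)$. **q.e.d.**

## D Proof of Proposition 4

Under any action, each unknown parameter is used by at most one node. So $r(a,\theta)$ is affine in each coordinate of $\theta$. Therefore $r^*(\theta)=\max_ar(a,\theta)$ is convex and piecewise affine along each coordinate line.

Suppose that $r^*$ is affine along every coordinate line in the open cube. Then it is a polynomial. Since $\prod_a(r^*-r(a,\cdot))=0$, one factor vanishes identically, and the diagram is trivial.

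Hence $r^*$ has a kink along some coordinate at an interior point $\theta^\circ$. Let $\theta^\pm$ be obtained from $\theta^\circ$ by changing this coordinate by $\pm n^{-1/2}$. For every $a$,
$$\Delta_a(\theta^+)+\Delta_a(\theta^-)\ge r^*(\theta^+)+r^*(\theta^-)-2r^*(\theta^\circ)\gtrsim n^{-1/2}.$$
The table $c_{b,x}=(n/A)P(x\mid\theta^\circ,b)$ has $D(c,\theta^\pm)=O(1)$. So $\Psi(n)\gtrsim\sqrt n$, and Theorem 1 gives the lower bound. For observed rewards, the upper bound is the $O(\sqrt{An})$ bound for $A$-armed bandits of Audibert & Bubeck (2009). **q.e.d.**
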